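# Sharp Rates for Locally Private Two-Sample Testing over Large Alphabets and Besov Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sample testing under non-interactive local differential privacy (LDP). For multinomials with $k$ categories, smaller sample size $n_1$ and privacy level $\alpha$, the known bounds on the $\ell_2$ separation rate differ by polynomial factors when $k$ or $\alpha$ is large. With $N=n_1(e^\alpha-1)^2e^{-\alpha}$, we show that the minimax rate is
$$1\wedge\Big[N^{-1/3}\log^{1/6}\big(1+k^{3/2}/N\big)\vee n_1^{-1/2}\Big]$$
up to constants. This holds for every $k$ when $\alpha$ is bounded, and for every $\alpha$ when $\log k=O(n_1^{1/25})$. Permutation tests based on compressed private views attain the rate. The lower bound chooses the null distribution according to the privacy mechanism, and it shows that two-sample testing is strictly harder than goodness-of-fit testing. The same methods give sharp rates for density testing over Besov classes, including spatially inhomogeneous classes on which two further rate regimes appear.

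## 1 Introduction

A service that compares two groups of users often records variables such as search queries or web addresses. These variables are sensitive, and they can take far more values than there are users. Local differential privacy addresses the first difficulty: each user randomizes their own record before reporting it. This paper asks how the second difficulty, a very large alphabet, affects the ability to decide from such reports whether the two groups have the same distribution.

Without privacy, the alphabet plays no role in $\ell_2$ distance, and the separation rate is $n_1^{-1/2}$ (Chan et al., 2014; Kim et al., 2022). Under non-interactive LDP, Mun, Kwak and Kim (2024, Theorem 3.1) proved that the minimax rate $\rho^*$ satisfies
$$\Big(\frac{k^{1/4}}{\sqrt{n_1}\sinh(2\alpha)}\wedge\frac1{\sqrt{k\log k}}\Big)\vee\frac1{\sqrt{n_1}}\;\lesssim\;\rho^*\;\lesssim\;\frac{k^{1/4}}{\sqrt{n_1}\,\alpha}\vee\frac1{\sqrt{n_1}}.\tag{1}$$
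The two sides agree for small alphabets and bounded $\alpha$. For $\alpha=1$ and $k=n_1^2$, however, they give only $n_1^{-1/2}\lesssim\rho^*\lesssim1$. We show that neither side is sharp there: the rate is $n_1^{-1/3}\log^{1/6}n_1$.

### 1.1 Related Prior Work

The closest works are Mun et al. (2024) and Kent, Berrett and Yu (2025). For $\alpha\le1$, Theorem 5 of the latter gives non-interactive $\ell_2$ bounds of the same order as (1), and its authors point out the remaining gap. They also show that sequential interaction gives the rate $(n_1\alpha^2)^{-1/2}$. Both papers take their lower bounds from goodness-of-fit testing, which was studied under LDP by Acharya et al. (2020, 2021), Berrett and Butucea (2020) and Lam-Weil et al. (2022). Canonne and Lyu (2021) determined the effect of large $\alpha$ on uniformity testing in total variation.

Large alphabets are better understood in estimation. Bassily (2019) obtains $\ell_2$ error of order $\{\log k/(n_1\alpha^2)\}^{1/4}$, which also bounds the testing rate. Xiong et al. (2020) use compressed sensing matrices to estimate sparse distributions under LDP.

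For $d$-dimensional densities of smoothness $s$ and bounded $\alpha$, Mun et al. (2024, Theorem 4.1) find the rate $(n_1\alpha^2)^{-2s/(4s+3d)}$ up to a logarithmic factor. Their Besov classes have integrability index $p=2$. Kent et al. (2025) treat Sobolev classes, and Khan and Randrianarisoa (2026) prove a lower bound without the logarithm for $d=1$ and $p=2$.

### 1.2 Techniques and Results

The difference of two probability vectors has $\ell_1$ norm at most two. One fixed system of about $t\log(ek/t)$ linear measurements therefore detects every difference whose $\ell_2$ norm exceeds a constant times $t^{-1/2}$. Our users privatize these measurements. For large $\alpha$ the measurements must also be sparse, and we prove an embedding lemma for a truncated $\ell_2$ norm. Its proof adapts the small-ball method of Mendelson (2015). Treating heavy and light categories separately goes back to Batu et al. (2000).

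For the lower bound, we take a packing of distributions and tilt the uniform prior on it until the privatized likelihood ratios become sub-Gaussian with a small variance proxy. The null is the mean of the tilted prior. Trading entropy for concentration through tilts is a theme of Eldan (2020). The resulting factor $\sqrt{\log k}$ in the sample size is analogous to the square-root cost of deciding equality from simultaneous messages (Newman and Szegedy, 1996; Babai and Kimmel, 1997).

*Summary of contributions.*

- **Multinomial testing (Theorem 3.1).** We close the gap in (1), logarithmic factors included, over the range stated in the abstract.
- **Separation from goodness-of-fit testing (Proposition 3.2).** The one-sample rate is at most of order $N^{-1/3}\vee n_1^{-1/2}$ for every $k$. The reduction used in earlier work therefore cannot give the sharp two-sample bound.
- **Density testing (Theorem 4.1).** For bounded $\alpha$, we obtain matching bounds in every dimension. For $s>3d/2$, the known rate extends to all $p\ge1$. For $p=1$ and smaller $s$, the rate changes.

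### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The restriction of a vector $y$ to a set $J$ of coordinates is $y_J$. The Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on parameters declared fixed. Throughout,
$$N:=n_1(e^\alpha-1)^2e^{-\alpha}.$$
Thus $N\asymp n_1\alpha^2$ for bounded $\alpha$, while $n_1\le N\asymp n_1e^\alpha$ for $\alpha\ge1$.

### 1.4 Outline of the Paper

Section 2 fixes the model. Sections 3 and 4 present the results and procedures for multinomials and densities. Section 5 lists the cases left open. The appendices contain all proofs.

## 2 Background

### 2.1 Minimax Two-Sample Testing under LDP

Let $Y_1,\dots,Y_{n_1}\sim P_Y$ and $Z_1,\dots,Z_{n_2}\sim P_Z$ be independent, with $n_1\le n_2$. Owner $i$ releases a view drawn from a Markov kernel $Q_i$ satisfying $Q_i(S\mid x)\le e^\alpha Q_i(S\mid x')$ for all $S,x,x'$. The kernels may differ between owners. They are fixed in advance and applied independently, so there is no interaction and no shared randomness. This is the model of (1).

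Fix $\gamma,\beta>0$ with $\gamma+\beta<1$, a class of pairs $(P_Y,P_Z)$, and a distance. The minimax rate $\rho^*=\rho^*_{n_1,n_2,\alpha}$ is the infimum of those $\rho$ for which some mechanism and test have the following two properties on the class:

- the type I error is at most $\gamma$ whenever $P_Y=P_Z$;
- the type II error is at most $\beta$ whenever the distance is at least $\rho$.

In particular, $\rho^*$ never exceeds the largest distance in the class.

### 2.2 Permutation Testing Procedure

For vector-valued views $\tilde Y_i,\tilde Z_j$ produced by a common kernel, we use the same statistic as Mun et al. (2024):
$$U=\frac{\sum_{i\ne i'}\tilde Y_i^\top\tilde Y_{i'}}{n_1(n_1-1)}+\frac{\sum_{j\ne j'}\tilde Z_j^\top\tilde Z_{j'}}{n_2(n_2-1)}-\frac{2\sum_{i,j}\tilde Y_i^\top\tilde Z_j}{n_1n_2}.$$
The *permutation test* rejects when $U$ exceeds the $(1-\gamma)$-quantile of its values over all permutations of the pooled views. By exchangeability, its level is at most $\gamma$.

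## 3 Two-Sample Testing for Multinomials under LDP

### 3.1 Private Minimax Rates

Consider all pairs $(\mathbf p_Y,\mathbf p_Z)$ of probability vectors on $[k]$, with distance $\|\mathbf p_Y-\mathbf p_Z\|_2$.

**Theorem 3.1 (Sharp rate for multinomial testing).** *Let*
$$r:=1\wedge\left[\frac{\log^{1/6}(1+k^{3/2}/N)}{N^{1/3}}\vee\frac1{\sqrt{n_1}}\right].$$
*For all $k\ge2$, $\alpha>0$ and $n_1\le n_2$, we have $\rho^*\ge c(\gamma,\beta)\,r$. For any fixed $\Lambda\ge1$, we also have $\rho^*\le C(\gamma,\beta,\Lambda)\,r$ whenever at least one of the following holds:*
$$\text{(a) }k^{3/2}\le N,\qquad\text{(b) }\alpha\le\Lambda,\qquad\text{(c) }\log k\le\Lambda n_1^{1/25}.$$

For $k\le N^{2/3}$, the private term is of order $k^{1/4}/\sqrt N$. Beyond this elbow it grows only logarithmically in $k$.

Condition (c) covers every privacy level for all alphabets of polynomial size. For example, when $k=n_1^2$, the non-private rate is attainable exactly when $e^\alpha\gtrsim\sqrt{n_1\log n_1}$. The upper bound in (1) would require $\alpha\gtrsim\sqrt{n_1}$.

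The proof has two parts.

- **Lower bound (Appendix B).** The alternatives put extra mass of order $1/t$ on $t$ categories. They contain a packing of log-cardinality of order $t\log(ek/t)$. Against a suitably tilted null, testing then requires $N/t\gtrsim\sqrt{t\log(ek/t)}$. The bound holds even if the curator is told $\mathbf p_Z$ after the mechanism has been fixed.
- **Upper bound (Appendix C).** Privatizing $m\asymp t\log(ek/t)$ measurements gives squared separation of order $1/t+\sqrt m/N+1/n_1$. We then optimize over $t$.

The logarithmic factor disappears if the mechanism may depend on the null.

**Proposition 3.2 (Goodness-of-fit testing).** *Suppose that $\mathbf p_Z$ is known when the mechanism is chosen. Then, for all $k$ and $\alpha$, separation $C(\gamma,\beta)(N^{-1/3}\vee n_1^{-1/2})$ suffices.*

For bounded $\alpha$, two-sample testing therefore has $\rho^*\to0$ if and only if $N/\sqrt{\log k}\to\infty$. For goodness-of-fit testing, $N\to\infty$ is enough.

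### 3.2 Privacy Mechanism and Testing Procedure

All three cases use one family of mechanisms. It is a variant of subset selection (Ye and Barg, 2018) in which each category is represented by several coordinates.

**Definition 3.3 (Incidence mechanism).** Let $G\in\{0,1\}^{M\times k}$ have exactly $D\ge1$ ones in every column, and put $\epsilon=1/(2De^\alpha)$. An owner holding $x$ draws $W\in\{0,1\}^M$ with
$$\mathbb P(W=w\mid x)\propto\exp\big(\alpha\,\mathbb 1\{w_jG_{jx}=1\text{ for some }j\}\big)\prod_{j=1}^M\epsilon^{w_j}(1-\epsilon)^{1-w_j},$$
and releases $V=W-\epsilon\mathbf 1$.

The normalizing constant does not depend on $x$, so the mechanism is $\alpha$-LDP. We use it as follows.

- In case (a), $G$ is the identity.
- In case (b), $G$ is built from a restricted isometry matrix.
- In case (c), we run two tests. One uses the identity and keeps only the coordinates that appear heavy in a pilot group. The other uses a sparse $G$ and discards the coordinates that appear heavy.

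The pilot groups affect only the curator's analysis, so the protocol remains non-interactive. Each matrix is deterministic and works for all pairs of distributions simultaneously.

## 4 Two-Sample Testing for Besov Densities under LDP

### 4.1 Besov Smoothness Classes

Put $K_j=2^{jd}$. Let $\{1\}\cup\bigcup_{j\ge0}\Psi_j$ be an orthonormal basis of $\mathbb L_2([0,1]^d)$ with
$$|\Psi_j|=(2^d-1)K_j,\qquad\sup_x\sum_{\psi\in\Psi_j}|\psi(x)|\le C_\Psi K_j^{1/2},\qquad\max_{\psi\in\Psi_j}\|\psi\|_{\mathbb L_1}\le C_\Psi K_j^{-1/2}.\tag{2}$$
The Haar basis and the periodized Daubechies bases satisfy (2). With $\theta_j(h)=(\langle h,\psi\rangle)_{\psi\in\Psi_j}$, define
$$\|h\|_{s,p,q}=\Big\|\big(K_j^{s/d+1/2-1/p}\|\theta_j(h)\|_p\big)_{j\ge0}\Big\|_q.$$
We consider pairs of densities $(f_Y,f_Z)$ that are bounded by $R$ and satisfy $\|f_Y-f_Z\|_{s,p,q}\le R$. Separation is measured in $\mathbb L_2$. The Haar basis with $p=2$ gives the class of Mun et al. (2024). Smaller $p$ permits differences concentrated on a small part of the domain.

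### 4.2 Private Minimax Rates

**Theorem 4.1 (Sharp rates for density testing).** *Fix the basis, $s>0$, $p,q\in[1,\infty]$, $R>1$ and $\Lambda\ge1$. For $\alpha\le\Lambda$ and $N\ge2$,*
$$\rho^*\asymp\begin{cases}N^{-2s/(4s+3d)}&\text{if }p\ge2\text{ or }s>3d/2,\\[2pt](\sqrt{\log N}/N)^{(2s-d)/(4s)}&\text{if }p=1\text{ and }d\le s<3d/2,\\[2pt](\sqrt{\log N}/N)^{s/(s+3d)}&\text{if }p=1\text{ and }s\le d.\end{cases}$$

For $p=2$, this removes the logarithmic gap in Theorem 4.1 of Mun et al. (2024). When $s>3d/2$, enlarging the class to $p=1$ costs only a constant.

The proof is in Appendix D. The lower bound uses the same tilting argument as Theorem 3.1. For the upper bound, each owner samples one measurement of one resolution level and reports it by randomized response.

## 5 Discussion

We do not prove a matching multinomial upper bound when (a), (b) and (c) all fail. That regime combines unbounded $\alpha$ with $\log k\gg n_1^{1/25}$, and the exponent $1/25$ has not been optimized. Theorem 4.1 leaves out $1<p<2$ with $s\le3d/2$, as well as the point $p=1$, $s=3d/2$. Our matrices come from the probabilistic method and the constants in case (c) are large, so explicit constructions with good finite-sample behavior would be useful.

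## References

- Acharya, J., Canonne, C. L., Freitag, C., Sun, Z. and Tyagi, H. (2021). Inference under information constraints III: Local privacy constraints. arXiv:2101.07981.
- Acharya, J., Canonne, C. L. and Tyagi, H. (2020). Inference under information constraints I. *IEEE Trans. Inf. Theory* 66.
- Babai, L. and Kimmel, P. (1997). Randomized simultaneous messages. *CCC*.
- Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
- Bassily, R. (2019). Linear queries estimation with local differential privacy. *AISTATS*.
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2000). Testing that distributions are close. *FOCS*.
- Berrett, T. B. and Butucea, C. (2020). Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. *NeurIPS*.
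- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Canonne, C. L. and Lyu, H. (2021). Uniformity testing in the shuffle model: Simpler, better, faster. arXiv:2108.08987.
- Chan, S.-O., Diakonikolas, I., Valiant, P. and Valiant, G. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields* 176.
- Kent, A., Berrett, T. B. and Yu, Y. (2025). Locally differentially private two-sample testing. arXiv:2505.24811.
- Khan, A. and Randrianarisoa, T. (2026). Adaptive confidence sets for nonparametric density estimation under local differential privacy. arXiv:2610.15982.
- Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.
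- Lam-Weil, J., Laurent, B. and Loubes, J.-M. (2022). Minimax optimal goodness-of-fit testing for densities and multinomials under a local differential privacy constraint. *Bernoulli* 28.
- Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.
- Mun, J., Kwak, S. and Kim, I. (2024). Minimax optimal two-sample testing under local differential privacy. arXiv:2411.09064.
- Newman, I. and Szegedy, M. (1996). Public vs. private coin flips in one round communication games. *STOC*.
- Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields* 166.
- Xiong, Z., Sun, J., Mao, X., Wang, J., Ying, S. and Huang, Z. (2020). Compressive sensing approaches for sparse distribution estimation under local privacy. arXiv:2012.02081.
- Ye, M. and Barg, A. (2018). Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory* 64.

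## Appendix A. Preliminary Results

This appendix gives a power criterion and the two measurement matrices. Symmetrization, contraction, and the inequalities of Bernstein and Bousquet can be found in Boucheron et al. (2013).

### A.1 Power of the Permutation Test

**Lemma A.1.** *Let $n_1\ge2$ and $\mu=\mathbb E\tilde Y_1-\mathbb E\tilde Z_1\neq0$. Suppose that $\mathbb E\tilde Y_1\tilde Y_1^\top\preceq S$ and $\mathbb E\tilde Z_1\tilde Z_1^\top\preceq S$. If $\|\mu\|_2^2\ge C(\gamma,\beta)\|S\|_F/n_1$, the permutation test has type II error at most $\beta$.*

*Proof.* For our statistic, Theorem 4.1 of Kim et al. (2022) gives the conclusion if
$$\|\mu\|_2^2\ge C\max\Big\{\frac{\operatorname{Var}(\mu^\top\tilde Y_1)}{\beta n_1},\frac{\operatorname{Var}(\mu^\top\tilde Z_1)}{\beta n_2},\frac{M_2}{\gamma\beta}\Big(\frac1{n_1}+\frac1{n_2}\Big)^2\Big\}^{1/2}.$$
Here $M_2$ is the largest second moment of an inner product of two distinct views. Both variances are at most $\|S\|_F\|\mu\|_2^2$, and $M_2\le\|S\|_F^2$. ∎

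### A.2 Dense Measurements

The next lemma is known. Its second assertion is the transfer principle of Oliveira (2016).

**Lemma A.2.** *For integers $1\le t\le k$, there is $A\in\{\pm1\}^{m\times k}$ with $m\le Ct\log(ek/t)$ such that $\|A\theta\|_2^2/m\ge\|\theta\|_2^2/2$ for all $t$-sparse $\theta$. Moreover, every $\theta\in\mathbb R^k$ satisfies*
$$\|A\theta\|_2^2/m\ge\|\theta\|_2^2/2-\|\theta\|_1^2/t.$$

*Proof.* The first assertion is the restricted isometry property of random sign matrices (Baraniuk et al., 2008). The second is trivial if $t=1$ or $\theta=0$. Otherwise, let $\Omega=A^\top A/m-I/2$. Let $\xi$ be the average of $t$ independent vectors, each equal to $\|\theta\|_1\operatorname{sign}(\theta_x)e_x$ with probability $|\theta_x|/\|\theta\|_1$. Since $\xi$ is $t$-sparse,
$$0\le\mathbb E\,\xi^\top\Omega\xi=(1-1/t)\,\theta^\top\Omega\theta+\|\theta\|_1^2/(2t).$$
Rearranging proves the claim. ∎

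### A.3 Sparse Measurements

Write $\mathcal E_\lambda(y)=\sum_i(y_i^2\wedge\lambda^2)$.

**Lemma A.3.** *There are absolute constants $C_0\geq1$ and $t_1$ with the following property. Suppose that $t_1\le t\le k$ and $\log k\le t^{1/16}$. Put*
$$\ell=\log(ek/t),\qquad m=\lceil C_0t\ell\rceil,\qquad B=t^{2/3},\qquad\tau=t^{-7/10}.$$
*Then some $A\in\{0,\pm1\}^{m\times k}$ has at most $2m/B$ nonzero entries per column and satisfies*
$$\mathcal E_\tau(A\theta)\ge\frac m{1000\,Bt}\quad\text{whenever }\|\theta\|_1\le2\text{ and }\mathcal E_\tau(\theta)\ge1/t.$$

*Proof.* Take independent entries equal to $+1$ or $-1$ with probability $1/(2B)$ each, and to zero otherwise. Denote the rows by $a_1,\dots,a_m$ and a generic row by $a$. The column condition fails with probability at most $k\exp(-t^{1/3}/3)=o(1)$ as $t\to\infty$. Put $\eta=(Bt)^{-1/2}\le\tau$.

*Step 1: A moment bound.* We claim that if $S:=\mathcal E_\lambda(y)/B\le\lambda^2$, then
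$$S/48\le\mathbb E[\langle a,y\rangle^2\wedge\lambda^2]\le S.\tag{3}$$
For the upper bound, the truncated square is at most $\lambda^2$ if the support of $a$ meets $\{x:|y_x|>\lambda\}$. Otherwise it is at most the square of the sum over the remaining coordinates. Adding these two bounds and taking expectations gives $S$.

For the lower bound, condition on the support $I$ of $a$. The Paley–Zygmund inequality gives $\langle a,y\rangle^2\ge\|y_I\|_2^2/2$ with probability at least $1/12$. Hence the expectation is at least $\mathbb E[X\wedge\lambda^2]/24$, where $X=\mathcal E_\lambda(y_I)$. We have $\mathbb EX=S$ and $\mathbb EX^2\le S^2+\lambda^2S\le2\lambda^2S$. The inequality $X\wedge\lambda^2\ge X-X^2/(4\lambda^2)$ now proves (3).

*Step 2: Fix the large coordinates.* Fix $T\subset[k]$ with $|T|\le B$, and $v$ supported on $T$ with $\mathcal E_\tau(v)\le1/t$. Let $\mathcal U$ consist of the vectors $u$ that vanish on $T$ and satisfy
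$$\|u\|_1\le2,\qquad\|u\|_\infty\le\eta,\qquad\|u\|_2^2\le1/t,\qquad\mathcal E_\tau(v)+\|u\|_2^2\ge1/(2t).$$
We may assume that $\mathcal U$ is nonempty. Define
$$\lambda(a)=(|\langle a,v\rangle|\wedge\tau)\vee\eta,\qquad F_u(a)=\langle a,v+u\rangle^2\wedge\lambda(a)^2.$$
Then $\lambda(a)\le\tau$, and (3) gives $\mathbb E\lambda(a)^2\le2\eta^2$.

The variables $\langle a,v\rangle$ and $\langle a,u\rangle$ are independent and symmetric. Given their absolute values, the absolute value of their sum is at least the larger of the two with probability at least $1/2$. Using (3) again,
$$\mathbb EF_u\ge\tfrac14\mathbb E[\langle a,v\rangle^2\wedge\tau^2]+\tfrac14\mathbb E[\langle a,u\rangle^2\wedge\eta^2]\ge\eta^2/384.\tag{4}$$

*Step 3: Uniformity over the small coordinates.* Let $\Xi=\sup_{u\in\mathcal U}\sum_j\{\mathbb EF_u-F_u(a_j)\}$. As a function of $\langle a_j,u\rangle$, the quantity $F_u(a_j)$ is $2\lambda(a_j)$-Lipschitz. Symmetrization and contraction, with independent signs $\varepsilon_j$, give
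$$\mathbb E\Xi\le4\,\mathbb E\sup_{u\in\mathcal U}\sum_{x\notin T}\xi_xu_x,\qquad\xi_x=\sum_j\varepsilon_j\lambda(a_j)a_{jx}.$$
For $x\notin T$, the entry $a_{jx}$ is independent of $\lambda(a_j)$. Thus $\xi_x$ is a sum of independent centered terms bounded by $\tau$, with total variance at most $2m\eta^2/B$. Bernstein's inequality yields
$$(\mathbb E|\xi_x|^{2\ell})^{1/(2\ell)}\le C\big(\eta\sqrt{m\ell/B}+\ell\tau\big).$$
By interpolation, the norm of $u$ with exponent conjugate to $2\ell$ is at most $\|u\|_1^{1-1/\ell}\|u\|_2^{1/\ell}\le2t^{-1/(2\ell)}$. Since $(k/t)^{1/(2\ell)}\le\sqrt e$ and $\tau B\le1$, Hölder's inequality gives
$$\mathbb E\Xi\le C\big(\eta\sqrt{m\ell/B}+\ell\tau\big)\le CC_0^{-1/2}m\eta^2.$$
Also, $0\le F_u\le\tau^2$ and $\operatorname{Var}F_u\le2\tau^2\eta^2$. By Bousquet's inequality,
$$\Xi\le2\mathbb E\Xi+C(\tau\eta\sqrt{my}+\tau^2y)$$
with probability at least $1-e^{-y}$. Choose $C_0$ large, and take $y=cm\eta^2/\tau^2\ge ct^{11/15}$ with $c$ small. Together with (4), this shows that
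$$\inf_{u\in\mathcal U}\mathcal E_\tau(A(v+u))\ge m\eta^2/768\tag{5}$$
with probability at least $1-\exp(-ct^{11/15})$.

*Step 4: Union bound and rounding.* Restrict the entries of $v$ to $t^{-2}\mathbb Z\cap[-2,2]$. There are then at most $k^{4B}\le\exp(4t^{35/48})$ pairs $(T,v)$. Since $35/48<11/15$, for large $t$ some $A$ satisfies the column condition and satisfies (5) for all these pairs.

Take $\theta$ as in the statement. Shrinking $\theta$ by a scalar cannot increase $\mathcal E_\tau(A\theta)$, so we may assume that $\mathcal E_\tau(\theta)=1/t$. Then $T=\{x:|\theta_x|>\eta\}$ has at most $B$ elements. Let $u$ be the part of $\theta$ outside $T$, and let $v$ be the part on $T$ rounded toward zero on the grid. Then $\|\theta-v-u\|_1\le t^{-4/3}$.

The map $y\mapsto y^2\wedge\tau^2$ is $2\tau$-Lipschitz, and $\tau t^{-4/3}=o(\eta^2)$. Hence $u\in\mathcal U$ for large $t$, and (5) gives
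$$\mathcal E_\tau(A\theta)\ge m\eta^2/768-2m\tau t^{-4/3}\ge m\eta^2/1000.\qquad∎$$

## Appendix B. Proof of Theorem 3.1: Lower Bound

We first prove a general packing bound and then apply it to multinomials.

Fix the kernels $Q_1,\dots,Q_{n_1}$ of the first sample and a distribution $P_0$. Put $\mu_i=Q_iP_0$ and $\mathcal H=\bigoplus_i\mathbb L_2(\mu_i)$. For a signed measure $\nu$ with bounded density relative to $P_0$, define
$$z(\nu)=\big(dQ_i\nu/d\mu_i\big)_{i\le n_1}\in\mathcal H,\qquad\|\nu\|_Q=\|z(\nu)\|_{\mathcal H}.$$
The map $z$ is linear.

### B.1 Trace Bound and Tilted Prior

The first lemma is a version, valid for all $\alpha$, of the trace bounds in Acharya et al. (2020) and Lam-Weil et al. (2022).

**Lemma B.1.** *If $\psi_1,\dots,\psi_K$ are bounded, centered and orthonormal in $\mathbb L_2(P_0)$, then $\sum_l\|\psi_lP_0\|_Q^2\le N/4$.*

*Proof.* Let $X\sim P_0$ have view $\tilde X$ under $Q_i$. If $\mu_i(S)>0$, the function $h(x)=Q_i(S\mid x)/\mu_i(S)$ has mean one and takes values in some interval $[a,e^\alpha a]$. Therefore
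$$\operatorname{Var}h(X)\le(1-a)(e^\alpha a-1)\le N/(4n_1).$$
For a unit vector $u$ and $\psi=\sum_lu_l\psi_l$, it follows that
$$\mathbb E[\psi(X)\mid\tilde X\in S]^2=\operatorname{Cov}(\psi(X),h(X))^2\le N/(4n_1).$$
Since $S$ is arbitrary, $\mathbb E[\psi(X)\mid\tilde X]^2\le N/(4n_1)$ almost surely. Taking a countable dense set of $u$ gives $\sum_l\mathbb E[\psi_l(X)\mid\tilde X]^2\le N/(4n_1)$ almost surely. These conditional expectations are the densities $dQ_i(\psi_lP_0)/d\mu_i$. Integrate and sum over $i$. ∎

**Lemma B.2 (Tilted prior).** *Let $(P_v)_{v\in\mathcal V}$ be a finite family of at least two distributions with $P_v\ge P_0/2$ and $\|P_v-P_0\|_Q^2\le\Delta$, where $\Delta>0$. There is a prior $\pi$ with $\max_v\pi_v\le|\mathcal V|^{-1/2}$ such that $\bar P=\sum_v\pi_vP_v$ satisfies*
$$1+\chi^2\Big(\sum_v\pi_v\bigotimes_iQ_iP_v\ \Big\|\ \bigotimes_iQ_i\bar P\Big)\le\exp\Big(\frac{32\Delta^2}{\log|\mathcal V|}\Big).$$

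*Proof.* Write $z_v=z(P_v-P_0)$ and $\lambda=4\Delta/\log|\mathcal V|$. Consider
$$F(h)=\log\sum_ve^{\langle h,z_v\rangle}-\lambda\|h\|^2/2,\qquad h\in\mathcal H.$$
Projecting $h$ onto the finite-dimensional span of the $z_v$ cannot decrease $F$, and $F\to-\infty$ at infinity. So $F$ has a global maximizer $h^*$. Set $\pi_v\propto e^{\langle h^*,z_v\rangle}$ and $\bar z=\sum_v\pi_vz_v$.

Stationarity gives $\bar z=\lambda h^*$. Hence $|\langle h^*,z_v\rangle|\le\Delta/\lambda$, and
$$\pi_v\le e^{2\Delta/\lambda}/|\mathcal V|=|\mathcal V|^{-1/2}.$$
The inequality $F(h^*+g)\le F(h^*)$ rearranges to
$$\sum_v\pi_ve^{\langle g,z_v-\bar z\rangle}\le e^{\lambda\|g\|^2/2}\qquad\text{for all }g\in\mathcal H.\tag{6}$$

Define $g_v\in\mathcal H$ by $g_{v,i}=(z_{v,i}-\bar z_i)/(1+\bar z_i)$. Since $\bar P\ge P_0/2$, we have $1+\bar z_i\ge1/2$, and so $\|g_v\|^2\le16\Delta$. For independent $v,v'\sim\pi$,
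$$1+\chi^2=\mathbb E\prod_i\int\frac{(1+z_{v,i})(1+z_{v',i})}{1+\bar z_i}\,d\mu_i=\mathbb E\prod_i\Big(1+\int(z_{v,i}-\bar z_i)g_{v',i}\,d\mu_i\Big).$$
Every factor is nonnegative, so this is at most $\mathbb Ee^{\langle g_{v'},z_v-\bar z\rangle}$. Applying (6) conditionally on $v'$ gives the bound $e^{8\lambda\Delta}$. ∎

### B.2 A Packing Bound

**Lemma B.3.** *There are an integer $t_0$ and a constant $c_0>0$, depending only on $\gamma,\beta$, with the following property. Let $t\ge t_0$ and $b\ge2$ be integers. Let $\nu_{j,l}$, for $j\in[t]$ and $l\in[b]$, be signed measures with $\sum_l\nu_{j,l}=0$. Put $P_v=P_0+\sum_j\nu_{j,v_j}$ for $v\in[b]^t$. Suppose that:*

1. *each $P_v$ is a distribution with $P_v\ge P_0/2$, and any two convex combinations of the $P_v$ form a pair in the class;*
2. *the squared distance between $P_v$ and $P_{v'}$ is at least $16\rho^2d_H(v,v')/t$, where $d_H$ is the Hamming distance;*
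3. *$b^{-1}\sum_{j,l}\|\nu_{j,l}\|_Q^2\le c_0\sqrt{t\log b}$ for every $\alpha$-LDP mechanism.*

*Then $\rho^*\ge\rho$.*

*Proof.* Fix a mechanism and put $\Delta=2c_0\sqrt{t\log b}$. For uniform $v$, the terms $\nu_{j,v_j}$ are independent and centered, so $\mathbb E\|P_v-P_0\|_Q^2\le\Delta/2$. At least half of the words therefore satisfy $\|P_v-P_0\|_Q^2\le\Delta$.

By Chernoff's bound, a Hamming ball of radius $t/4$ contains at most a fraction
$$\exp\Big\{-t\Big(\frac34\log\frac{3b}4+\frac14\log\frac b{4(b-1)}\Big)\Big\}\le b^{-t/6}$$
of all words. The last inequality is checked directly for $b=2$. For $b\ge3$, the expression in parentheses is at least $\frac34\log b-0.57\ge\frac16\log b$.

Greedy selection among the retained words gives a set $\mathcal V$ with pairwise Hamming distances above $t/4$. For $t\ge12$, its size is at least $b^{t/6}/2\ge b^{t/12}$. Apply Lemma B.2 to this set. The distributions $P_v$, $v\in\mathcal V$, are $2\rho$-separated, so at most one lies at distance less than $\rho$ from $\bar P$.

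Compare the null pair $(\bar P,\bar P)$ with the pairs $(P_v,\bar P)$, where $v\sim\pi$. The second sample has the same law in both cases. A test with errors $\gamma,\beta$ at separation $\rho$ would give
$$1-\gamma\le\beta+|\mathcal V|^{-1/2}+\tfrac12\sqrt{\chi^2}\le\beta+2^{-t_0/24}+\tfrac12\big(e^{1536c_0^2}-1\big)^{1/2}.$$
This is false for $t_0$ large and $c_0$ small. ∎

### B.3 Application to Multinomials

*Step 1: Two-point bound.* Let $P_0$ be uniform on $\{1,2\}$, let $\psi=(1,-1)$, and let $P=(1+a\psi)P_0$ with $0<a\le1$. We have $\|\psi P_0\|_Q^2\le N\wedge n_1$, by Lemma B.1 and because $|\psi|\le1$. The $\chi^2$-divergence between the laws of the views under $(P,P_0)$ and $(P_0,P_0)$ is thus at most $e^{a^2(N\wedge n_1)}-1$. Consequently,
$$\rho^{*2}\gtrsim1\wedge(N^{-1}\vee n_1^{-1}).\tag{7}$$

*Step 2: Sparse alternatives.* Let $t\in[t_0,k/2]$ be an integer and put $b=\lfloor k/t\rfloor$. Let $P_0$ be uniform on $tb$ categories $x_{j,l}$, and let $U_j$ be uniform on $\{x_{j,l}:l\in[b]\}$. For $0<a\le1/2$, set
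$$\nu_{j,l}=\frac at(\delta_{x_{j,l}}-U_j),\qquad\text{so that}\qquad P_v=(1-a)P_0+\frac at\sum_j\delta_{x_{j,v_j}}.$$
Conditions 1 and 2 of Lemma B.3 hold with $\rho^2=a^2/(8t)$.

For an orthonormal basis $(\psi_l)$ of the centered functions, $\delta_x-P_0=\sum_l\psi_l(x)\psi_lP_0$. Lemma B.1 therefore gives $(tb)^{-1}\sum_x\|\delta_x-P_0\|_Q^2\le N/4$. Centering each block at its own mean can only reduce this sum, so
$$b^{-1}\sum_{j,l}\|\nu_{j,l}\|_Q^2\le a^2N/(4t)=2N\rho^2.$$
Choosing $a$ as large as these constraints allow yields
$$\rho^{*2}\gtrsim\frac1t\wedge\frac{\sqrt{t\log(ek/t)}}N.\tag{8}$$
This bound extends to all real $t\in[1,k]$. If $k\ge2t_0$, each such $t$ is within a constant factor of an admissible integer. If $k<2t_0$, (8) follows from (7).

*Step 3: Choice of $t$.* Define
$$L=\log(1+k^{3/2}/N),\qquad t_*=N^{2/3}L^{-1/3},\tag{9}$$
so that $r^2=1\wedge(t_*^{-1}\vee n_1^{-1})$. In view of (7), it suffices to prove that $\rho^{*2}\gtrsim1\wedge t_*^{-1}$ when $N\geq1$.

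- If $k^{3/2}\le N$, take $t=k$. The right side of (8) is $\sqrt k/N\ge1/t_*$.
- If $k^{3/2}>N$ and $t_*\ge2$, take $t=t_*/2\le N^{2/3}$. Then $\log(ek/t)\gtrsim L$, and $\sqrt{t_*L}/N=1/t_*$.
- If $k^{3/2}>N$ and $t_*<2$, take $t=1$. Then $N^2<8L\lesssim\log(ek)$, so (8) is bounded below by a constant. ∎

## Appendix C. Proofs of the Multinomial Upper Bounds

Write $\theta=\mathbf p_Y-\mathbf p_Z$. For a matrix $G$ as in Definition 3.3, write $\omega=G(\mathbf p_Y+\mathbf p_Z)$. Then $\|\theta\|_1\le2$, $\|\omega\|_\infty\le2$ and $\|\omega\|_1=2D$. Since $\rho^*\le\sqrt2$, we may assume that $n_1$ exceeds any fixed constant.

### C.1 Properties of the Incidence Mechanism

Put $h=1-(1-\epsilon)^D\le e^{-\alpha}/2$ and
$$\kappa=\frac{(e^\alpha-1)(1-h)}{1+(e^\alpha-1)h}\in\Big[\frac{e^\alpha-1}3,\ e^\alpha-1\Big].$$
Let $g$ be column $x$ of $G$. The law of $W$ given $x$ is $(1+\kappa)\mu-\kappa\mu_x$. Here $\mu$ is the product Bernoulli$(\epsilon)$ law, and $\mu_x$ is $\mu$ conditioned to vanish on the support of $g$. Therefore
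$$\mathbb E[V\mid x]=\kappa\epsilon g,\qquad\mathbb E[VV^\top\mid x]=\epsilon(1-\epsilon)\{I+\kappa\operatorname{diag}(g)\}-\kappa\epsilon^2gg^\top.\tag{10}$$
In the next two lemmas, we use $n'=\lfloor n_1/4\rfloor$ owners from each sample.

**Lemma C.1.** *For a fixed nonempty $J\subset[M]$, the permutation test based on $V_J$ has type II error at most $\beta$ if*
$$\frac{\|(G\theta)_J\|_2^2}D\ge C(\gamma,\beta)\Big(\frac{\sqrt{|J|}}N+\frac{\|\omega_J\|_2}{n_1}\Big).$$

*Proof.* By (10), Lemma A.1 applies with mean difference $\kappa\epsilon(G\theta)_J$ and $S=\epsilon\{I+\kappa\operatorname{diag}(\omega_J)\}$. It gives the sufficient condition
$$\|(G\theta)_J\|_2^2/D\ge C\big\{\sqrt{|J|}+(e^\alpha-1)\|\omega_J\|_2\big\}/N.$$
If $\alpha\le1$, the second term in braces is at most $4\sqrt{|J|}$. If $\alpha\ge1$, then $(e^\alpha-1)/N\le2/n_1$. ∎

**Lemma C.2 (Screening).** *Let $\alpha\ge1$ and $\lambda>0$. Let $\hat\omega$ be the sum of the $2n'$ views divided by $n'\kappa\epsilon$, and put $H=\{j:\hat\omega_j\ge\lambda/2\}$. With probability at least*
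$$1-2M\exp\{-c\,(N\lambda^2\wedge n_1\lambda)/D\},$$
*the set $H$ contains $\{j:\omega_j\ge\lambda\}$ and satisfies $|H|\le8D/\lambda$.*

*Proof.* Put $y=(\lambda\vee\omega_j)/4$. By (10) and Bernstein's inequality,
$$\mathbb P(|\hat\omega_j-\omega_j|\ge y)\le2\exp\Big(-\frac{n'\kappa\epsilon\,y^2}{4/\kappa+9y}\Big).$$
We have $\kappa\epsilon\asymp1/D$ and $n'\kappa\asymp N$, so a union bound gives the stated probability. When none of these deviations occurs, $\{\omega_j\ge\lambda\}\subset H\subset\{\omega_j>\lambda/4\}$. The size bound follows from $\|\omega\|_1=2D$. ∎

### C.2 Upper Bound in Theorem 3.1

*Case (a).* Take $G=I_k$ and $J=[k]$. Since $\|\omega\|_2\le2$, Lemma C.1 gives, for all $k$ and $\alpha$,
$$\rho^{*2}\lesssim\sqrt k/N+1/n_1.\tag{11}$$
Together with $\rho^*\le\sqrt2$, this proves the claim when $k^{3/2}\le N$.

*Choice of $t$ in the remaining cases.* Assume that $k^{3/2}>N$, and recall (9). Then $L\ge\log2$, $t_*\le2k$ and $k/t_*\le e^L$. For a constant $\zeta\in(0,1/2]$ to be chosen, put
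$$t=\lfloor\zeta(t_*\wedge n_1)\rfloor\le k,\qquad\ell=\log(ek/t).$$
We may assume that $t$ exceeds any fixed constant, since otherwise $r\gtrsim1$. Thus $r^2\asymp1/t$. The function $y\mapsto y^3\log(ek/y)$ increases on $(0,k]$, so
$$t^3\ell\le\zeta^3t_*^3\{\log(e/\zeta)+L\}\le2\zeta^2N^2.$$
It follows that
$$N\ge t^{3/2},\qquad n_1\ge t,\qquad\frac{\sqrt{t\ell}}N+\frac1{n_1}\le\frac{3\zeta}t.\tag{12}$$

*Case (b).* Take $A$ from Lemma A.2, and form $G$ by stacking the positive and negative parts of $A$. Then $M=2m$, $D=m$, and
$$\|G\theta\|_2^2/D\ge\|A\theta\|_2^2/(2m)\ge\|\theta\|_2^2/4-2/t.$$
Also, $\|\omega\|_2\le2\sqrt{2m}$ and $N\le e^\Lambda n_1$. By (12), Lemma C.1 applies with $J=[M]$ once $\|\theta\|_2^2\ge C/t$.

*Case (c).* By case (b), we may assume that $\alpha\ge1$. Then $N\ge n_1$ and $L\le2\log k$, so $t\gtrsim n_1^{49/75}$. Since $49/1200>1/25$, we have $\log k\le t^{1/16}$ for large $n_1$. Lemma A.3 is therefore available, with $\tau=t^{-7/10}$.

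Take four disjoint groups of $n'$ owners from each sample. We run two tests, each with its own pilot group and testing group. Conditionally on the pilots, each is a permutation test, which we run at level $\gamma/2$. Rejecting when either test rejects has level at most $\gamma$.

Suppose that $\|\theta\|_2^2\ge2/t$. Then at least one of the following holds:
$$\text{(i) }\sum_{x:|\theta_x|\ge\tau}\theta_x^2\ge1/t,\qquad\text{(ii) }\mathcal E_\tau(\theta)\ge1/t.$$

*The first test handles (i).* Use $G=I_k$, screen at $\lambda=\tau$, and test on $J=H$. By (12), screening fails with probability at most $2k\exp(-ct^{1/10})\le\beta/2$.

On success, $|J|\le8/\tau\le8t$. Moreover, $J$ contains every $x$ with $|\theta_x|\ge\tau$, because $\omega_x\ge|\theta_x|$. Under (i), we thus have $\|\theta_J\|_2^2\ge1/t$. By (12), the threshold in Lemma C.1, with errors $\gamma/2$ and $\beta/2$, is at most $C\zeta/t$.

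*The second test handles (ii).* Take $A$ from Lemma A.3 and put $D=\lceil2m/B\rceil\lesssim t^{19/48}$. Stack the positive and negative parts of $A$. Append $D$ further rows, filled so that every column has exactly $D$ ones. The resulting $G$ has $M=2m+D\lesssim t\ell$ rows. Since
$$(y-y')^2\wedge\tau^2\le2(y^2\wedge\tau^2)+2(y'^2\wedge\tau^2),$$
condition (ii) implies that $\mathcal E_\tau(G\theta)\ge\mathcal E_\tau(A\theta)/2\ge D/(6000t)$.

Screen at $\lambda=1/D$ and test on $J=[M]\setminus H$. By (12), $(N/D^3)\wedge(n_1/D^2)\gtrsim t^{5/24}$, so screening fails with probability at most $\beta/2$. On success,
$$|H|\le8D^2,\qquad\|\omega_J\|_2^2\le\lambda\|\omega\|_1=2.$$
Since $D\tau^2t\lesssim t^{19/48-2/5}\to0$, for large $t$ we obtain
$$\frac{\|(G\theta)_J\|_2^2}D\ge\frac{\mathcal E_\tau(G\theta)-|H|\tau^2}D\ge\frac1{12000\,t}.$$
The threshold in Lemma C.1 is again at most $C\zeta/t$.

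In both tests, $C$ depends only on $\gamma,\beta$. Choosing $\zeta$ small enough makes the type II error at most $\beta$. Hence $\rho^{*2}\le2/t\lesssim r^2$. ∎

### C.3 Proof of Proposition 3.2

We may assume that $N\ge1$. Put $t=\lceil N^{2/3}\rceil$. Make each category of $\mathbf p_Z$-mass at least $1/t$ a singleton. Group the others greedily into sets of mass below $2/t$, all but at most one of which have mass at least $1/t$. This gives at most $t+1$ groups.

Write $\theta(S)=\sum_{x\in S}\theta_x$. For a group of the second kind,
$$\|\theta_S\|_2\le\mathbf p_Y(S)+\mathbf p_Z(S)\le|\theta(S)|+2\mathbf p_Z(S).$$
Summing squares gives $\|\theta\|_2^2\le2\sum_S\theta(S)^2+16/t$. Apply the test behind (11) to the group labels, with a second sample simulated by the curator. Squared separation $C(\sqrt t/N+1/n_1+1/t)$ then suffices. ∎

## Appendix D. Proof of Theorem 4.1

Put $\sigma=s/d$. Throughout, $K=K_{j_0}$ for a level $j_0$ to be chosen.

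### D.1 Lower Bound

Let $P_0$ be uniform and let $t_0\le t\le K$. Choose $t$ disjoint blocks of $\lfloor K/t\rfloor$ functions in $\Psi_{j_0}$. In Lemma B.3, let the measures associated with a block be $\pm a\psi P_0$, with $\psi$ ranging over the block. Thus $b=2\lfloor K/t\rfloor\ge2\vee(K/t)$.

By (2) and the definition of the Besov norm, condition 1 holds if
$$aC_\Psi K^{1/2}\le\tfrac12\wedge(R-1),\qquad aK^{\sigma+1/2-1/p}t^{1/p}\le R/2.$$
Condition 2 holds with $\rho^2=a^2t/8$. By Lemma B.1, the left side of condition 3 is at most $a^2N/(2b)\le4N\rho^2/K$. Therefore
$$\rho^{*2}\gtrsim\frac tK\ \wedge\ K^{-2\sigma}\Big(\frac Kt\Big)^{2/p-1}\wedge\ \frac{K\sqrt{t\log(eK/t)}}N.\tag{13}$$
If $N$ is bounded, a fixed choice of $K=t$ gives a constant lower bound, and $\rho^{*2}\le2R$ gives the upper bound. So assume that $N$ is large.

For the first case of the theorem, take $t=K$ and
$$K\asymp N^{2/(4\sigma+3)}.\tag{14}$$
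Then (13) gives $\rho^{*2}\gtrsim K^{-2\sigma}$, as required.

For $p=1$ and $\sigma<3/2$, take $t=t_0\lceil K^{1-\sigma}\rceil$ and choose $K$ so that
$$K^{2\sigma}t^{3/2}\asymp N/\sqrt{\log N}.\tag{15}$$
Then $t\le K$ and $\log(eK/t)\asymp\log N$, and (13) gives $\rho^{*2}\gtrsim K^{1-2\sigma}/t$. There are two subcases.

- If $\sigma\le1$, this bound is of order $K^{-\sigma}$, with $K^{(\sigma+3)/2}\asymp N/\sqrt{\log N}$.
- If $\sigma\ge1$, it is of order $K^{1-2\sigma}$, with $K^{2\sigma}\asymp N/\sqrt{\log N}$.

These are the stated rates.

### D.2 Upper Bound

*Step 1: The mechanism.* Write $\theta_j=\theta_j(f_Y-f_Z)$. For each level $j\le\bar\jmath$, choose an integer $1\le t_j\le|\Psi_j|$. Let $A_j$ be the corresponding $m_j\times|\Psi_j|$ matrix of Lemma A.2. Put
$$\Sigma=\sum_{j\le\bar\jmath}(m_jK_j^2)^{1/3},\qquad w_j=(m_jK_j^2)^{1/3}/\Sigma.$$
An owner holding $x$ draws $j$ with probability $w_j$ and then draws $i$ uniformly from $[m_j]$. The owner next draws a sign $\xi\in\{\pm1\}$ with mean
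$$\frac{\tanh(\alpha/2)}{C_\Psi K_j^{1/2}}\sum_{\psi\in\Psi_j}(A_j)_{i\psi}\,\psi(x),$$
and releases $V=\xi\,w_j^{-1}\sqrt{m_jK_j}\,e_{(j,i)}$. By (2), the mean of $\xi$ has absolute value at most $\tanh(\alpha/2)$. The mechanism is therefore $\alpha$-LDP.

The second-moment matrix of $V$ is diagonal with entries $K_j/w_j$, so its Frobenius norm is $\Sigma^{3/2}$. The squared norm of the mean difference is
$$C_\Psi^{-2}\tanh^2(\alpha/2)\sum_{j\le\bar\jmath}\|A_j\theta_j\|_2^2/m_j.$$
Since $n_1\tanh^2(\alpha/2)\asymp N$, Lemmas A.1 and A.2 show that the permutation test has the required power once
$$\|f_Y-f_Z\|_{\mathbb L_2}^2\ge C\bigg(\frac{\Sigma^{3/2}}N+\sum_{j\le\bar\jmath:\ t_j<|\Psi_j|}\frac{\|\theta_j\|_1^2}{t_j}+\sum_{j>\bar\jmath}\|\theta_j\|_2^2\bigg).\tag{16}$$

*Step 2: Choice of parameters.* Put $u_j=K_j/K$. By Hölder's inequality, $\|\theta_j\|_1\lesssim K_j^{1/2-\sigma}$ for every $p\ge1$. By (2) and the boundedness of the densities, $\|\theta_j\|_\infty\lesssim K_j^{-1/2}$. Hence
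$$\|\theta_j\|_2^2\lesssim K_j^{1-2\sigma}\wedge K_j^{-\sigma}.\tag{17}$$

*The case $p\ge2$.* Take $K$ from (14), $\bar\jmath=j_0$ and $t_j=|\Psi_j|$. Then $\Sigma\lesssim K$, and Hölder's inequality gives $\|\theta_j\|_2^2\lesssim K_j^{-2\sigma}$. The right side of (16) is at most of order $K^{3/2}/N+K^{-2\sigma}\asymp K^{-2\sigma}$.

*The case $\sigma>3/2$.* Take $K$ from (14) and fix $\vartheta\in(2,2\sigma-1)$. Let $\bar\jmath$ be the last level with $u_j^\vartheta\le K$. Set $t_j=|\Psi_j|$ for $j\le j_0$, and $t_j=\lceil Ku_j^{-\vartheta}\rceil$ for $j_0<j\le\bar\jmath$. In the latter range,
$$m_jK_j^2\lesssim K^3u_j^{2-\vartheta}\log(eu_j),$$
so again $\Sigma\lesssim K$. Each level $j>j_0$ contributes at most $CK^{-2\sigma}u_j^{1-2\sigma+\vartheta}$ to the last two sums in (16). For $j>\bar\jmath$, this follows from (17) and $K<u_j^\vartheta$. The geometric series converges, so the right side of (16) is at most of order $K^{-2\sigma}$.

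*The case $p=1$, $\sigma<3/2$.* Take $K$ and $t$ from (15), and put $\bar\jmath=j_0$. Fix $\vartheta\in((2\sigma-1)\vee0,\,2)$ and set $t_j=\lceil tu_j^{-\vartheta}\rceil\wedge|\Psi_j|$. Now $u_j\le1$ and $m_jK_j^2\lesssim tK^2u_j^{2-\vartheta}\log(eK)$. Thus
$$\Sigma^{3/2}/N\lesssim K\sqrt{t\log(eK)}/N\asymp K^{1-2\sigma}/t.$$
The middle sum in (16) is at most of order
$$\frac{K^{1-2\sigma}}t\sum_{j\le j_0}u_j^{1-2\sigma+\vartheta}\lesssim\frac{K^{1-2\sigma}}t.$$
By (17), the last sum is at most of order $K^{-\sigma}$ if $\sigma\le1$, and at most of order $K^{1-2\sigma}$ if $\sigma\ge1$. In each case this is of order $K^{1-2\sigma}/t$, which matches the lower bound of Appendix D.1. ∎
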